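# Differentially Private Distributed Optimization with a Constant Number of Secret Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Liu and Chai count the noise injections of private distributed algorithms and lower the count from $2p$ to $p$ per agent and iteration, where $p$ is the dimension. This paper asks how much of that randomness has to be secret. We show that a constant number of bits suffices for the entire run. Any algorithm that achieves $\epsilon$-differential privacy by calibrating Laplace noise to per-iteration sensitivities can be implemented with at most 250 secret bits per agent in expectation, for any dimension and any horizon, even an infinite one. All other randomness may be given to the adversary. The law of the trajectory is unchanged, and the privacy guarantee remains pure, with $\epsilon$ multiplied by an absolute constant. We also determine what further bits can buy. With per-iteration budgets $\epsilon_k$ and $b$ secret bits, the best concentrated privacy parameter is $\Theta\big((\sum_k\epsilon_k)^2/b+\sum_k\epsilon_k^2\big)$ in the high-privacy regime. Thus basic composition needs a constant number of secret bits, whereas advanced composition needs linearly many.

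## I. Introduction

In differentially private distributed optimization, agents hide their cost functions by adding noise to every message [1], [2]. The protection lasts only as long as the adversary cannot reconstruct the noise, and secure randomness is a practical concern in deployments of differential privacy (DP) [3]. Xie, Liu and Chai [1] treat the number of noise injections as a resource. Their algorithm draws $p$ scalars per iteration where earlier gradient-tracking methods draw $2p$. It is natural to ask how far this saving can go if only the secret randomness is counted.

Earlier work relevant to this question falls into three groups. The first minimizes the total randomness of a single release. Canonne, Su and Vadhan [4] answer $d$ counting queries with $\log_2 d+O(1)$ expected bits and error polynomial in $d$. Ghentiyala et al. [5] improve the trade-off between randomness and error. The second group separates public from secret randomness. Kalinin and Pagh [6] design dithered Gaussian and Laplace mechanisms in this model, which we adopt.

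The third group simulates a prescribed mechanism from shared randomness. The closest work to ours is the Poisson private representation (PPR) of Liu et al. [7], which builds on [8]. It reproduces one $\epsilon$-DP release exactly and loses a constant factor in $\epsilon$. PPR was designed for compression, but it needs only $O(1)$ secret bits per release once its arrival times are made public (Lemma 3(c) below).

Two difficulties separate these results from distributed optimization. Firstly, an agent cannot treat its run as one release, because its next state depends on replies that it has not yet received. Secondly, making each of $K$ equal releases private on its own provably costs $\Omega(K)$ secret bits at any constant privacy overhead (Proposition 1). The contributions are as follows.

1) *A constant number of secret bits.* We construct an online noise injector that produces exactly the prescribed Laplace noise and reads at most 250 secret bits in expectation. It is $712\epsilon$-DP for every value of the public randomness (Theorems 1 and 2). To our knowledge, this is the first such bound that is independent of the horizon.

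2) *A tight trade-off between secrecy and composition.* We determine the optimal concentrated privacy parameter for $b$ secret bits, up to absolute constants (Theorems 3 and 4). The lower bound also covers approximate DP and non-Laplace noise.

The results are information-theoretic. We do not bound the running time or the amount of public randomness, and the constants are not optimized.

Section II formulates the problem and Section III presents the injector. Sections IV and V analyze it, Section VI establishes the trade-off, and Section VII concludes.

*Notation:* $\mathrm{Lap}(\nu)$ denotes a vector in $\mathbb R^p$ with independent Laplace coordinates of scale $\nu$. For discrete laws, $\mathrm{TV}$ is total variation distance and $h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Recall that $\mathrm{TV}\le h$.

## II. Problem Formulation

Consider $n$ agents that minimize $\frac1n\sum_i f_i$ over $\mathbb R^p$. At iteration $k$, agent $i$ broadcasts
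$$z_i(k)=x_i(k)+\xi_i(k),\qquad \xi_i(k)\sim\mathrm{Lap}(\nu_k), \tag{1}$$
with independent noise vectors. The adversary sees every message. Adjacent problems differ in the cost function of one agent.

**Assumption 1.** The state $x_i(k)$ is a measurable function of $f_i$ and the messages sent before iteration $k$. For adjacent problems and identical earlier messages, $\|x_i(k)-x_i'(k)\|_1\le\Delta_k$. Moreover,
$$\epsilon_k\triangleq\Delta_k/\nu_k,\qquad \epsilon\triangleq\sum_k\epsilon_k<\infty .$$

Under this assumption, (1) is $\epsilon$-DP [2, Lemma 2]. Iterations with $\Delta_k=0$ can use public noise, so we omit them and take $\epsilon_k>0$.

**Remark 1.** After shifting the state index by one, the algorithm of [1] is
$$y_i(k)=y_i(k-1)+\beta\big(z_i(k)-\bar z_i(k)\big),$$
$$x_i(k+1)=\bar z_i(k)-\alpha_k\big(y_i(k)+\nabla f_i(z_i(k))\big),$$
where $\bar z_i=\sum_jW_{ij}z_j$. Adjacent gradients differ by at most $\delta$ in $\ell_1$, so Assumption 1 holds with $\Delta_{k+1}=\delta\alpha_k$. For the schedules $\alpha_k\propto q_1^k$ and $\nu_k\propto q_2^k$ of [1], the $\epsilon_k$ decay geometrically with ratio $q_1/q_2$.

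We keep the state updates and replace only the device that turns $x_i(k)$ into $z_i(k)$. The agent index is dropped when possible.

**Definition 1** (Injector). An injector has a public random element $R$ and an independent string of secret fair bits. At iteration $k$ it receives $x(k)$, reads an almost surely finite number of further bits, and outputs $z(k)$. Its actions are measurable functions of $R$ and of the inputs and bits seen so far.

For $R=r$ and a fixed input sequence $x$, the law of $(z(1),\dots,z(K))$ is discrete. We denote it by $P_x^r$.

An *environment* chooses each $x(k)$ from $z(1),\dots,z(k-1)$ and its own randomness, which is independent of the injector's.

**Definition 2** (Exactness and cost). An injector is *exact* if, in every environment, $z(k)-x(k)$ is $\mathrm{Lap}(\nu_k)$ conditionally on the earlier outputs and the environment's randomness. It *uses $b$ secret bits* if, in every environment, the expected total number of bits read is at most $b$.

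For the lower bounds, a weaker requirement than exactness is enough. An injector is *accurate* if, for every fixed input sequence and every $k$, the first coordinates satisfy
$$\mathbb P\big[\,|z^{(1)}(k)-x^{(1)}(k)|\ge2\nu_k\big]\le 1/6. \tag{2}$$
Exact injectors are accurate because $e^{-2}<1/6$.

**Definition 3** (Privacy). Input sequences are adjacent if $\|x(k)-x'(k)\|_1\le\Delta_k$ for all $k$. An injector is $\epsilon'$-DP if $P_x^r\le e^{\epsilon'}P_{x'}^r$ pointwise, for every $r$, every $K$ and all adjacent $x,x'$. It is $\rho$-zCDP [9] if, for the same pairs, the Rényi divergence of every order $t>1$ is at most $\rho t$.

Privacy must therefore hold even if the adversary chooses $r$. Exactness and cost refer to a random $R$ that is independent of the cost functions.

## III. Algorithm Design

### A. Algorithm Design

We first show that privacy cannot be accounted for one iteration at a time.

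**Proposition 1.** Let $\epsilon_k\le1$, and let an accurate injector use $b$ secret bits. Suppose that, for every $r$ and every history of inputs and outputs, moving $x(k)$ by at most $\Delta_k$ changes each conditional probability of $z(k)$ by a factor of at most $e^{\sigma_k}$, where $\sigma_k\le1$. Then
$$b\ge\frac1{15}\sum_k\frac{\epsilon_k}{\sigma_k}.$$

The proof is in Appendix A. For $K$ equal budgets and $\sum_k\sigma_k\le C\epsilon$, it gives $b\ge K/(15C)$.

Our injector instead works with long blocks of iterations. The public randomness supplies candidate messages, and the injector nearly always sends the best candidate. A single hidden threshold governs all the close decisions in a block.

*Candidates.* For each $k$, let $\Pi_k$ and $\tilde\Pi_k$ be Poisson processes on $\mathbb R^p\times(0,\infty)$ with Lebesgue intensity, all independent. Together they form $R$. Let $g_k(\cdot\,|x)$ be the density of $x+\mathrm{Lap}(\nu_k)$. A point $c=(z,t)$ of either process has *location* $z$, and its *time* and *gap* are
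$$T_c(x)=\frac{t}{g_k(z|x)},\qquad D_c(x)=\ln\frac{T_c(x)}{\min_{c'}T_{c'}(x)},$$
where the minimum is over the same process.

We restrict $R$ to the probability-one set on which each process is infinite and has $\sum_cT_c(0)^{-2}<\infty$. Since $|\ln(T_c(x)/T_c(0))|\le\|x\|_1/\nu_k$, this sum is then finite for every $x$. The points can therefore be ranked by their gaps, $0=D_1\le D_2\le\cdots$.

**Lemma 1.** For either process at iteration $k$, the following hold.

(a) If $\|x-x'\|_1\le\Delta_k$, then $\ln T_c$ changes by at most $\epsilon_k$. Each gap $D_c$ and each sorted gap $D_j$ changes by at most $2\epsilon_k$.

(b) For fixed $x$, the locations in rank order are i.i.d. with density $g_k(\cdot\,|x)$ and are independent of $(D_j)$. The law of $(D_j)$ does not depend on $x$.

(c) For measurable $\psi\ge0$, $\ \mathbb E\sum_{j\ge2}\psi(D_j)=\int_0^\infty\psi(y)e^y\,dy$.

The proofs of Lemmas 1, 3 and 4 are in Appendix B.

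*Blocks.* A block has a scale $\theta>0$ and an interval of iterations, relabeled $1,2,\dots$, whose weights $w_k=\epsilon_k/\theta$ satisfy $\sum_kw_k\le1/16$. For $c\in\Pi_k$, put $d_{k,c}=D_c(x(k))/w_k$, and let $d_{k,j}$ be the sorted values. With $\phi(y)=\min\{1,e^{-y}\}$, define for $u\ge0$
$$m_k(u)=\sum_{j\ge2}\phi(d_{k,j}-u),\qquad F_k(u)=\prod_{s\le k}\big(1+2m_s(u)\big),$$
$$G_k(u)=\int_0^\infty e^{-v}F_k(u+v)\,dv,\qquad B_k(u)=\int_0^\infty e^{-v}F_{k-1}(u+v)\,m_k(u+v)\,dv .$$
These functions are nondecreasing in $u$. They are finite because $\phi(y)\le e^{-2w_ky}$ gives $m_k(u)=O(e^{2w_ku})$, and hence $F_k(u)=O(e^{u/8})$.

We have $G_0=1$ and $G_k=G_{k-1}+2B_k$. Put $A_k=2B_k-m_kG_{k-1}$. Monotonicity of $m_k$ gives
$$m_kG_{k-1}\le B_k\le A_k\le2B_k,\qquad (1+m_k)G_{k-1}+A_k=G_k. \tag{3}$$

Given a threshold $u$, iteration $k$ selects the point $c$ with probability $\phi(d_{k,c}-u)G_{k-1}(u)/G_k(u)$. With the remaining probability $A_k(u)/G_k(u)$, it selects a failure symbol $\bot$. Averaging over one threshold $u\sim\mathrm{Exp}(1)$ for the whole block gives
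$$\pi(c_1,\dots,c_k)=\int_0^\infty e^{-u}\,\frac{\prod_{s\le k}\phi(d_{s,c_s}-u)}{G_k(u)}\,du, \tag{4}$$
$$\pi(c_1,\dots,c_{k-1},\bot)=\int_0^\infty e^{-u}\,\frac{A_k(u)\prod_{s<k}\phi(d_{s,c_s}-u)}{G_{k-1}(u)\,G_k(u)}\,du. \tag{5}$$
These probabilities are consistent in $k$ and involve only the inputs up to $k$. The injector draws from their successive conditional laws, so it never samples $u$.

> **Algorithm 1: Noise Injection with Few Secret Bits**
>
> Initialize $\theta=\epsilon$ and repeat the following steps.
>
> 1. Let $\mathcal I$ be the longest interval starting at the current iteration with $\sum_{k\in\mathcal I}\epsilon_k\le\theta/16$. It may be empty or infinite.
> 2. For $k\in\mathcal I$ in order, draw the next symbol according to (4) and (5). If it is a point, send its location. If it is $\bot$, the block *fails*; go to Step 3 in the same iteration. If $\mathcal I$ is exhausted, the block *succeeds*; go to Step 3 in the first iteration not yet served.
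> 3. Draw $c\in\tilde\Pi_k$ with probability proportional to $T_c(x(k))^{-2}$ and send its location. This completes the block.
> 4. Double $\theta$ after a success and halve it after a failure. Move to the next iteration.

All draws use the interval algorithm [10] with one secret uniform number $U\in[0,1)$. The injector maintains an interval, initially $[0,1)$. For each draw, it divides the interval in proportion to the conditional probabilities and keeps the part containing $U$. It reads binary digits of $U$ only as needed to identify that part.

**Table I. Secret randomness per agent over $K$ iterations**

| Method | Secret randomness | Privacy |
|---|---|---|
| Direct Laplace noise [1] | $pK$ real numbers | $\epsilon$ |
| PPR [7] at each iteration | $O(K)$ bits | $4\epsilon$ |
| Algorithm 1 | at most 250 bits | $712\epsilon$ |

### B. Related Methods

The Poisson ranking comes from [8], and Step 3 is PPR with exponent two [7]. Shifting one hidden threshold to pay for many decisions is the idea of the sparse vector technique [11]. The passage from $F_k$ to $G_k$ resembles the smooth upper bounds of [12]. Outside privacy, rounding is used in [13] to save randomness across adaptive estimates, with fresh bits in each round.

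The obstacle specific to our setting is that, for a fixed $r$, the inputs may produce a tie at every iteration. Pure DP must hold on those inputs too. The normalizer $G_k$ handles them by making the block fail. The factor 2 in $F_k$ keeps the failure event private, and halving $\theta$ makes the costs of repeated failures summable.

## IV. Differential Privacy

We first bound the privacy loss of one block, independently of its length.

**Lemma 2.** Fix $r$ and a block of scale $\theta$. Between adjacent input sequences, (4) changes by a factor of at most $e^{6\theta}$, and (5) by a factor of at most $e^{18\theta}$.

*Proof.* Let $\lambda=2\theta$, and use primes for the second input sequence. By Lemma 1(a), every $d_{k,c}$ and $d_{k,j}$ changes by at most $\lambda$. Hence
$$\phi(d_{k,c}-u)\le\phi(d'_{k,c}-u-\lambda),$$
$$m_k(u)\le m_k'(u+\lambda)\le m_k(u+2\lambda)\le e^{2\lambda}m_k(u).$$
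Since $e^{-u}G_k(u)=\int_u^\infty e^{-t}F_k(t)\,dt$ is nonincreasing, we also obtain
$$G_k'(u+\lambda)\le G_k(u+2\lambda)\le e^{2\lambda}G_k(u),\qquad B_k(u)\le B_k'(u+\lambda).$$
Thus the integrand of (4) at $u$ is at most $e^{3\lambda}$ times the primed integrand at $u+\lambda$.

For (5), evaluate unprimed functions at $u$ and primed functions at $u+\lambda$. Then
$$A_k\le2B_k'-e^{-4\lambda}m_k'G_{k-1}'=A_k'+(1-e^{-4\lambda})\,m_k'G_{k-1}'\le e^{4\lambda}A_k',$$
where the last step uses $m_k'G_{k-1}'\le A_k'$ from (3). The two denominators contribute a further $e^{4\lambda}$ and the exponential density contributes $e^\lambda$, for a total of $e^{9\lambda}$.

In both cases, integrate over $u\ge0$ and enlarge the primed range from $[\lambda,\infty)$ to $[0,\infty)$. ∎

**Theorem 1.** Algorithm 1 is $712\epsilon$-DP. If the agents of an algorithm satisfying Assumption 1 use independent copies of it, the network transcript is $712\epsilon$-DP for every value of their public randomness.

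*Proof.* Fix $r$ and a sequence of symbols through iteration $K$, including the failure symbols. This sequence determines the blocks, their scales and the messages, independently of the inputs.

Let $S_+$ and $S_-$ be the sums of the scales of the completed successful and failed blocks. Let $\theta_*$ be the scale after the last completed block. By maximality of $\mathcal I$, a successful block together with its Step 3 iteration has total budget greater than $\theta/16$. Blocks are disjoint, so $S_+\le16\epsilon$. A success adds $\theta$ to the scale and a failure subtracts $\theta/2$. Therefore
$$\theta_*+\tfrac12S_-=\epsilon+S_+\le17\epsilon. \tag{6}$$

The probability of the symbol sequence is a product of factors (4), factors (5) and Step 3 probabilities. By Lemma 1(a), a Step 3 probability changes by a factor of at most $e^{4\epsilon_k}$. Lemma 2 and (6) bound the total log-ratio by
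$$4\epsilon+6S_++18S_-+6\theta_*\le(4+96+36\cdot17)\,\epsilon=712\epsilon .$$
Summing over the symbol sequences that yield the same messages proves the first claim.

Given the public randomness, a network transcript has probability $\prod_iP_{x_i}^{r_i}(z_i(1),\dots,z_i(K))$, where $x_i$ is determined by $f_i$ and the transcript. For adjacent problems only one factor changes, and its two input sequences are adjacent. This proves the claim for every finite horizon. The monotone class theorem extends it to infinite transcripts. ∎

## V. Convergence and Secret Randomness

### A. Preliminary Analysis and Fundamental Lemmas

In the following lemma, the sorted gap sequences of different iterations are independent, with the law in Lemma 1(b). Points are named by their ranks.

**Lemma 3.** Run Step 2 for at most a fixed finite number of iterations, and let $\omega$ be the resulting symbol sequence. Averaging over both the gaps and the draws, the following hold.

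(a) The block fails with probability at most $1/3$.

(b) $\mathbb E\ln(1/\pi(\omega))\le8.3$.

(c) The draw in Step 3 has expected entropy at most $2.7$ nats, given its gaps.

The next lemma is a form of the standard estimate for the interval algorithm [10].

**Lemma 4.** Fix $r$ and the environment's randomness. Conditionally on a finite symbol sequence of probability $P$, the expected number of digits of $U$ read is at most $\log_2(1/P)+4$.

### B. Main Results

**Theorem 2.** Algorithm 1 is exact and uses at most 250 secret bits. If the agents use independent copies of it, all states and messages have the same joint law as under (1).

*Proof.* Fix an environment. Let $\mathcal F_{k-1}$ be generated by its randomness and by the point processes and symbols of iterations before $k$. The input $x(k)$ is $\mathcal F_{k-1}$-measurable, and $\Pi_k,\tilde\Pi_k$ are independent of $\mathcal F_{k-1}$. Lemma 1(b) therefore applies conditionally to both processes.

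The choice of a process and a rank at iteration $k$ depends on these processes only through their sorted gaps. Consequently, the selected location has conditional density $g_k(\cdot\,|x(k))$. This proves exactness.

The sorted gaps also have a fixed law independent of the past, and no draw depends on future gaps. Hence Lemma 3 applies to each block and each Step 3 draw, conditionally on everything that precedes it.

We next count blocks. Let $L\le K$ be the number begun by iteration $K$. For the $j$th of them, put $X_j=-1$ if it fails by iteration $K$, and $X_j=1$ otherwise. The last block has scale $2^{X_1+\dots+X_{L-1}}\epsilon$, which is at most $17\epsilon$ by (6). Thus $\sum_{j\le L}X_j\le5$. By Lemma 3(a), each $X_j$ has conditional mean at least $1/3$ when its block begins. It follows that $\mathbb EL\le15$.

Let $P$ be the probability of the symbol sequence through iteration $K$, given $R$ and the environment's randomness. Parts (b) and (c) of Lemma 3 give
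$$\mathbb E\ln(1/P)\le15\,(8.3+2.7)=165 .$$
By Lemma 4, the expected number of bits read is at most $165/\ln2+4<250$. Monotone convergence covers the infinite horizon.

Finally, the other agents form an environment for agent $i$. Their randomness and the earlier messages of agent $i$ determine all earlier noise vectors and all $\xi_j(k)$ with $j\ne i$. By exactness, $\xi_i(k)$ is $\mathrm{Lap}(\nu_k)$ and independent of these. The noise vectors therefore have the joint law in (1). ∎

**Remark 2.** Every convergence or accuracy property of the original algorithm carries over unchanged. To keep the original privacy budget instead, multiply each $\nu_k$ by 712.

**Remark 3.** The Laplace law plays no special role. The proofs need only that the $g_k(\cdot\,|x)$ are positive probability densities with respect to a $\sigma$-finite measure, with $\sup_z|\ln(g_k(z|x)/g_k(z|x'))|$ finite for all pairs of inputs and at most $\epsilon_k$ for adjacent ones. Both theorems hold for any sequence of such mechanisms.

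## VI. The Trade-off Between Secrecy and Composition

With unlimited secret noise, advanced composition [14], [9] gives a zCDP parameter of order $\sum_k\epsilon_k^2$. This can be far smaller than $\epsilon^2$. We now determine how many secret bits the improvement requires.

**Theorem 3.** For every integer $m\ge1$, there is an exact injector that uses at most $500m$ secret bits and is $\rho$-zCDP with
$$\rho=\frac{712^2}{2}\Big(\frac{\epsilon^2}{m}+\sum_k\epsilon_k^2\Big).$$
The same guarantee holds for the network transcript.

*Proof.* Divide the iterations greedily into maximal segments of budget at most $\epsilon/m$. An iteration with a larger budget forms its own segment. Any two consecutive segments have total budget above $\epsilon/m$, so there are at most $2m$ segments. Their budgets $E_l$ satisfy $\sum_lE_l^2\le\epsilon^2/m+\sum_k\epsilon_k^2$.

Run a fresh copy of Algorithm 1 on each segment, with $E_l$ in place of $\epsilon$. Theorem 2 gives exactness and the bit count. By Theorem 1, segment $l$ is $712E_l$-DP conditionally on the earlier messages. An $\epsilon'$-DP mechanism is $(\epsilon'^2/2)$-zCDP, and zCDP parameters add under adaptive composition [9]. ∎

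**Theorem 4.** Let $\epsilon_k\le1$, and let an accurate injector use $b$ secret bits. Suppose that
$$\mathbb E_R\,h^2(P_x^R,P_{x'}^R)\le\rho\le1/36 \tag{7}$$
for every horizon and all adjacent $x,x'$. Then
$$\frac{\epsilon^2}{b+1}+\sum_k\epsilon_k^2\le3700\rho .$$

*Proof.* Fix a horizon $K$ and put $M_k=\lceil4/\epsilon_k\rceil\le5/\epsilon_k$. Draw $a_k$ uniformly from $\{0,\dots,M_k-1\}$ and $s_k$ uniformly from $\{0,1\}$, all independently. With $e_1$ the first coordinate vector, the sequences
$$x(k)=a_k\Delta_ke_1,\qquad x'(k)=(a_k+s_k)\Delta_ke_1$$
are adjacent. Write $P=P_x^R$ and $P'=P_{x'}^R$.

A history before iteration $k$ is a tuple $(R,a_{<k},s_{<k},z_{<k})$. Define a measure $\mu_k$ on histories by giving $(R,a_{<k},s_{<k})$ its own law and giving $z_{<k}$ the weight $\min\{P(z_{<k}),P'(z_{<k})\}$. This measure is dominated by the law of the history under $x'$. Its mass lies between $1-\sqrt\rho\ge5/6$ and $1$.

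For a history, let $Q_a$ and $Q_a'$ be the conditional laws of $z(k)$ when the current input is $a\Delta_ke_1$ and the earlier inputs are those of $x$ and $x'$, respectively. Let $\langle\cdot\rangle_k$ denote averaging over $a\in\{0,\dots,M_k-1\}$ and integrating against $\mu_k$. Define
$$J_k=\big\langle h^2(Q_a',Q_{a+1}')\big\rangle_k,\qquad \eta_k=\big\langle1-\max_zQ_a'(z)\big\rangle_k,\qquad \tau_k=\big\langle\mathrm{TV}(Q_a',Q_{a+1}')\big\rangle_k .$$

*Step 1: Privacy bounds $J_k$.* Telescoping $\sum\sqrt{PP'}$ over the horizon gives
$$h^2(P,P')=\sum_{k\le K}\sum_{z_{<k}}\sqrt{P(z_{<k})P'(z_{<k})}\;h^2(Q_{a_k},Q'_{a_k+s_k}).$$
By causality, the weights do not depend on $(a_k,s_k)$. Take expectations and use $\sqrt{PP'}\ge\min\{P,P'\}$, followed by the triangle inequality for $h$. This yields
$$\rho\ge\frac12\sum_k\big\langle h^2(Q_a,Q_a')+h^2(Q_a,Q_{a+1}')\big\rangle_k\ge\frac14\sum_kJ_k. \tag{8}$$

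*Step 2: The bit count bounds $\eta_k$.* Given $R$ and the inputs, the bit strings that can be read through iteration $K$ form a prefix-free set, and a string of length $l$ has probability $2^{-l}$. The entropy of the string read is thus its expected length. The outputs are a function of this string, so their conditional entropy is at most $b$ bits.

A law $Q$ has entropy at least $-\log_2\max Q\ge1-\max Q$. Also, $a_k+s_k$ takes each value in $\{0,\dots,M_k-1\}$ with probability at least $1/(2M_k)$. The entropy chain rule under $x'$ gives
$$\sum_k\eta_k\le2b. \tag{9}$$

*Step 3: Accuracy bounds $\tau_k$.* We have
$$\mathrm{TV}(Q_0',Q_{M_k}')\ge1-Q_0'\big(z^{(1)}\ge2\nu_k\big)-Q_{M_k}'\big(z^{(1)}<2\nu_k\big).$$
Since $M_k\Delta_k\ge4\nu_k$, (2) and the domination of $\mu_k$ show that each subtracted term integrates to at most $1/6$. The left side therefore integrates to at least $1/2$. By the triangle inequality,
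$$\tau_k\ge\frac1{2M_k}\ge\frac{\epsilon_k}{10}. \tag{10}$$

*Step 4: Combining the bounds.* Let $z_0$ be a most likely point of a law $Q$. For any law $\tilde Q$, writing $h=h(Q,\tilde Q)$,
$$\mathrm{TV}(Q,\tilde Q)\le\sum_{z\ne z_0}|Q(z)-\tilde Q(z)|\le2h\sqrt{1-Q(z_0)}+h^2. \tag{11}$$
The second inequality follows from $|s^2-t^2|\le2s|s-t|+(s-t)^2$ and Cauchy–Schwarz. Hence $\tau_k\le2\sqrt{J_k\eta_k}+J_k$. Sum over $k$, apply (8)–(10), and let $K$ increase to the full horizon:
$$\frac\epsilon{10}\le2\sqrt{8\rho b}+4\rho\le\sqrt\rho\,\Big(\sqrt{32b}+\frac23\Big)\le\sqrt{33\rho(b+1)} .$$
Moreover, $\mathrm{TV}\le h$ gives $\tau_k^2\le J_k$, so $\sum_k\epsilon_k^2\le400\rho$. Adding the two bounds completes the proof. ∎

A $\rho$-zCDP injector satisfies the first inequality in (7), since $h^2$ is at most the Kullback–Leibler divergence. Taking $m=\lfloor b/500\rfloor$ in Theorem 3 now gives the following.

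**Corollary 1.** Suppose that $b\ge500$ and $\epsilon^2/b+\sum_k\epsilon_k^2\le1$. The optimal zCDP parameter among exact injectors that use $b$ secret bits is
$$\Theta\Big(\frac{\epsilon^2}{b}+\sum_k\epsilon_k^2\Big),$$
with absolute constants. The same holds among accurate injectors.

**Remark 4.** If $R$ and the outputs are jointly $(\epsilon',\delta')$-DP, the four-point reduction of [15] bounds the left side of (7) by $\epsilon'^2/4+2\delta'$. Theorem 4 therefore covers approximate DP. It also covers Gaussian noise of standard deviation $\nu_k$ and $\ell_2$ sensitivity, since it uses only (2) and one coordinate.

**Remark 5.** For $K$ equal budgets, reaching the advanced composition level requires $\Omega(K)$ secret bits. For the geometric schedule of [1], the optimal parameter in Corollary 1 is $\Theta\big(\epsilon^2(1/b+1-q_1/q_2)\big)$. Beyond about $q_2/(q_2-q_1)$ secret bits, further bits improve it by at most a constant factor.

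## VII. Conclusion

Almost all the randomness in a sensitivity-calibrated distributed algorithm can be public. A constant expected number of secret bits per agent preserves the exact trajectory law and, up to a constant factor, the pure privacy budget. Additional bits move the guarantee from basic to advanced composition at the rate in Corollary 1. Two questions remain open here: (i) the smallest privacy overhead achievable with a constant number of bits, and (ii) whether the injector can run in time polynomial in $p$.

## Appendix A: Proof of Proposition 1

Use the random inputs $x(k)=a_k\Delta_ke_1$ and the laws $Q_a$ from the proof of Theorem 4. Now let $\mu_k$ be the actual law of $(R,a_{<k},z_{<k})$, which has mass one. Step 3 of that proof gives
$$\big\langle\mathrm{TV}(Q_a,Q_{a+1})\big\rangle_k\ge\frac2{3M_k}\ge\frac{2\epsilon_k}{15}.$$
The first inequality in (11) and the hypothesis give
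$$\mathrm{TV}(Q_a,Q_{a+1})\le(e^{\sigma_k}-1)(1-\max Q_a)\le2\sigma_k(1-\max Q_a).$$
The entropy argument of Step 2 then yields $b\ge\sum_k\langle1-\max Q_a\rangle_k\ge\sum_k\epsilon_k/(15\sigma_k)$. ∎

## Appendix B: Proofs of the Basic Lemmas

### A. Proof of Lemma 1

The function $\ln g_k(z|x)$ is $(1/\nu_k)$-Lipschitz in $x$ for the $\ell_1$ norm. Minima and order statistics do not increase uniform distances. This proves (a).

By the mapping theorem [16], the points $(z,T_c(x))$ form a Poisson process with intensity $g_k(z|x)\,dz\,dT$. This is a unit-rate process of times with i.i.d. locations independent of the times, which proves (b).

Given the first time $T_1=t$, the remaining times form a unit-rate process on $(t,\infty)$. The conditional expectation in (c) is therefore $t\int_0^\infty\psi(y)e^y\,dy$, and $\mathbb ET_1=1$. ∎

### B. Proof of Lemma 3

Let $K$ be the number of iterations allowed. Lemma 1(c) gives
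$$1+\mathbb Em_k(u)=\frac{e^{w_ku}}{1-w_k}.$$
Using independence, $1+2t\le(1+t)^2$ and $\prod_k(1-w_k)\ge15/16$, we obtain
$$\mathbb EF_k(u)\le(16/15)^2e^{u/8}. \tag{12}$$

*Part (a).* By (4), Jensen's inequality and (12), the probability of selecting rank one at all $K$ iterations is
$$\mathbb E\int_0^\infty\frac{e^{-u}}{G_K(u)}\,du\ge\Big(\mathbb E\int_0^\infty e^{-u}G_K(u)\,du\Big)^{-1}\ge\Big(\frac{15}{16}\cdot\frac78\Big)^2>\frac23 .$$

*Part (b).* Assign the cost $d_{k,j}$ to rank $j$ at iteration $k$, and the cost $d_{k,2}$ to $\bot$. Let $\ell(\omega)$ be the largest cost in $\omega$, or zero if $\omega$ is empty. At most $1+2m_k(u)$ symbols at iteration $k$ have cost at most $u$. Hence at most $F_K(u)$ outcomes have $\ell\le u$, and
$$\sum_\omega e^{-\ell(\omega)}=\int_0^\infty e^{-u}\,\#\{\omega:\ell(\omega)\le u\}\,du\le G_K(0).$$
Gibbs' inequality, Jensen's inequality and (12) give
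$$\mathbb E\ln\frac1{\pi(\omega)}\le\mathbb E\ell+\ln\mathbb EG_K(0)\le\mathbb E\ell+0.3 .$$

It remains to show that $\mathbb E\ell\le8$. Put $\hat m_k(t)=\sum_{j\ge2}d_{k,j}\,\phi(d_{k,j}-t)$. Given the gaps and the threshold $u$, iteration $k$ selects rank $j$ with probability at most $\phi(d_{k,j}-u)$, and fails with probability at most $2B_k(u)$. Its expected cost is thus at most
$$\hat m_k(u)+2d_{k,2}B_k(u)\le3\int_0^\infty e^{-v}F_{k-1}(u+v)\,\hat m_k(u+v)\,dv .$$
Here we used $d_{k,2}m_k\le\hat m_k$, $F_{k-1}\ge1$ and monotonicity of $\hat m_k$. From $\phi(y)\le e^{-y/2}$ and Lemma 1(c),
$$\mathbb E\hat m_k(t)\le\frac{w_ke^{t/2}}{(1/2-w_k)^2}\le(16/7)^2w_ke^{t/2}.$$
The functions $F_{k-1}$ and $\hat m_k$ are independent. Bound $\ell$ by the sum of the costs, integrate over $u$ and $v$, and use (12) and $\sum_kw_k\le1/16$. We obtain
$$\mathbb E\ell\le\frac3{16}\Big(\frac{16}{15}\Big)^2\Big(\frac{16}7\Big)^2\Big(\frac83\Big)^2<8 .$$

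*Part (c).* Rank $j$ has probability $e^{-2D_j}/Z$, where $Z=\sum_je^{-2D_j}\ge1$. The entropy is at most $2\sum_jD_je^{-2D_j}+\ln Z$. Lemma 1(c) gives $\mathbb E\sum_jD_je^{-2D_j}=1$ and $\mathbb EZ=2$. The expected entropy is therefore at most $2+\ln2<2.7$. ∎

### C. Proof of Lemma 4

Conditionally on the symbol sequence, $U$ is uniform on an interval of length $P$. More than $l$ digits are read only if $U$ lies within $2^{-l}$ of an endpoint of this interval. The expected number of digits is thus at most
$$\sum_{l\ge0}\min\{1,2^{1-l}/P\}\le\lceil\log_2(2/P)\rceil+2\le\log_2(1/P)+4 .\qquad∎$$
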